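\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{col}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{comm}{Comment}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Lc}{\mathcal{L}}
\DeclareMathOperator{\Log}{Log}

\title{The Sample Complexity of Latent Class Models\\ and an Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint observations of many categorical variables are sparse, and a standard remedy is to model their law as a mixture of product distributions, that is, as a probability tensor of low nonnegative rank. With $k$ classes, $d$ variables and $n$ symbols, the model has about $kdn$ parameters. We ask whether $O(kdn/\varepsilon^2)$ samples suffice to learn it within total variation distance $\varepsilon$, and we show that they do not. When $1/\varepsilon$ is a fixed power of $k$ and $k\le n^{\lfloor d/2\rfloor}$, the sample complexity has exact order $kdn\,\varepsilon^{-2}\log\log k$. Thus mixing $k$ members of a class can cost more than $k$ times as many samples as learning one member. In contrast, at every fixed accuracy the sample complexity is linear in $kdn$, with no logarithm in $k$, $d$ or $n$. The upper bounds rest on a low-degree expansion of product distributions and on an entropy bound for product distributions whose log-likelihood is close to an arbitrary fixed function.
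\end{abstract}

\section{Introduction}

Words in a passage, diagnoses in a patient record and answers in a questionnaire are observed as tuples of symbols. If a tuple has $d$ entries and each entry takes $n$ values, the table of joint frequencies has $n^d$ cells, and nearly all of them are empty in any realistic sample. Latent class analysis \cite{LH} and the aspect models of co-occurrence data \cite{HP} deal with this sparseness by assuming that the entries are independent given a hidden class. The joint law is then
\begin{equation}\label{model}
p(x_1,\dots,x_d)=\sum_{j=1}^k w_j\prod_{i=1}^d\mu_{ji}(x_i).
\end{equation}
The same family is known as the naive Bayes model with a hidden class, the multi-view model, and the set of probability tensors of nonnegative rank at most $k$.

A basic question is how many independent observations are needed to estimate $p$ within $\ell_1$ distance $\varepsilon$, with no separation or identifiability assumption. For $k=1$ the answer has order $dn/\varepsilon^2$. Counting parameters suggests $kdn/\varepsilon^2$ in general. This is a natural test case for a broader question in distribution learning: does passing from a class to its $k$-mixtures multiply the sample complexity by more than a constant times $k$, and are the logarithms in the known bounds necessary? See Ashtiani, Ben-David and Mehrabian \cite{ABM}, the survey \cite{AM}, and Ashtiani et al.\ \cite{ABHLMP}.

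For $d=2$, efficient estimators with linear or nearly linear sample size are given in \cite{HKKV,JO,CKT}. For general $d$, covering arguments \cite{VL} and sample compression \cite{ABHLMP} reach the parameter count up to logarithmic factors; see also \cite{V23}. Khavari and Rabusseau \cite{KR} bound the VC dimension of low-rank tensor classifiers by $O(kdn\log d)$. Together with the minimum distance estimator of Yatracos \cite{Yat}, this gives $O(kdn\,\varepsilon^{-2}\log d)$ samples. We know of no earlier lower bound above the parameter count, and of no earlier upper bound that is linear in $kdn$, even at constant accuracy. Other work treats running time \cite{FOS,CM}, recovery of separated components \cite{GJMRS}, and sharp rates for Gaussian location mixtures with a fixed number of components \cite{DWYZ}.

\emph{Contributions}. We show that parameter counting gives the right answer at fixed accuracy and the wrong answer in general. First, $O(kdn\,\varepsilon^{-2}\log(1/\varepsilon))$ samples suffice for all $k,d,n$. Second, $O(kdn\,\varepsilon^{-2}\log\log(k/\varepsilon))$ samples suffice. Third, the iterated logarithm is necessary: we prove a matching lower bound whenever $\log k$ and $\log(1/\varepsilon)$ are polynomially related and $k\le n^{\lfloor d/2\rfloor}$. These results concern sample size, and the estimators are not computationally efficient. The regimes in which our two bounds still differ are described in Comment \ref{gap}.

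\emph{Outline}. Section 2 defines the problem and states the main theorem. Section 3 develops the low-degree expansion and the iterated logarithm upper bound. Section 4 bounds the entropy of flat product distributions, and Section 5 uses that bound to obtain linear sample complexity. Section 6 contains the lower bound. The proofs are postponed. Appendix A collects the standard tools, and Appendix B proves the results of the main text.

\section{Latent Class Models and Their Sample Complexity}

\subsection{Notation}

Throughout, $d,n\ge2$ and $k\ge1$ are integers, $0<\varepsilon\le1/2$, $[n]=\{1,\dots,n\}$ and $\X=[n]^d$. Distributions are identified with their mass functions, and $\|f\|=\sum_x|f(x)|$. Logarithms are natural, and $\Log u=\log(e+u)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Let $\Pc$ be the set of product distributions $\mu=\mu_1\otimes\dots\otimes\mu_d$ on $\X$. For $\mu,\nu\in\Pc$ put
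\[
D(\mu,\nu)=\sum_{i=1}^d\sum_{a=1}^n\Big(\sqrt{\mu_i(a)}-\sqrt{\nu_i(a)}\Big)^2 .
\]
Thus $\sqrt D$ is the Euclidean distance between two points of $\R^{dn}$.

\subsection{Definitions and Theorems}

\begin{defn}
The \emph{latent class model} $\M_k$ is the set of distributions of the form \eqref{model}, that is, of convex combinations of $k$ members of $\Pc$.
\end{defn}

\begin{defn}
The \emph{sample complexity} $S(k,d,n,\varepsilon)$ is the least $N$ for which there is a possibly randomized estimator $\hat p$ with the following property. For every $p\in\M_k$, given $N$ independent samples from $p$, it satisfies $\|\hat p-p\|\le\varepsilon$ with probability at least $2/3$.
\end{defn}

\begin{comm}
The estimate may be any real function on $\X$. Replacing it by a nearest member of the compact set $\M_k$ at most doubles its error. Hence all our bounds also hold for proper estimators.
\end{comm}

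\begin{thm}\label{main}
For all $k,d,n,\varepsilon$,
\[
S(k,d,n,\varepsilon)\le C\,\frac{kdn}{\varepsilon^2}\,\Log\min\Big\{d,\ \log\frac k\varepsilon,\ \frac1\varepsilon\Big\}.
\]
There is an absolute constant $\varepsilon_0\in(0,1/e)$ such that, if $\varepsilon\le\varepsilon_0$ and $k\le n^{\lfloor d/2\rfloor}$, then
\[
S(k,d,n,\varepsilon)\ge c\,\frac{kdn}{\varepsilon^2}\,\Log\min\Big\{d,\ \log k,\ \log\frac1\varepsilon\Big\}.
\]
\end{thm}

Some restriction on $k$ is needed in the lower bound, since $Cn^d/\varepsilon^2$ samples suffice for any distribution on $\X$. Comparing the two bounds gives the following corollary.

\begin{col}\label{regimes}
Let $\varepsilon\le\varepsilon_0$, $k\le n^{\lfloor d/2\rfloor}$ and $A\ge1$.
\begin{enumerate}
\item For fixed $\varepsilon$, we have $S\asymp kdn$, with constants depending only on $\varepsilon$.
\item If $(\log k)^{1/A}\le\log(1/\varepsilon)\le(\log k)^A$, then
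$S\asymp kdn\,\varepsilon^{-2}\Log\min\{d,\log k\}$.
If also $d\ge(\log k)^{1/A}$, then $S\asymp kdn\,\varepsilon^{-2}\Log\log k$.
\item If $d\le(\min\{\log k,\log(1/\varepsilon)\})^A$, then $S\asymp kdn\,\varepsilon^{-2}\log d$.
\end{enumerate}
In parts 2 and 3 the constants depend only on $A$.
\end{col}

\begin{comm}
The factor $\log\log k$ quoted in the abstract and introduction is the case $d\ge(\log k)^{1/A}$ of part 2. For alphabets of bounded size, $k\le n^{\lfloor d/2\rfloor}$ already forces $d$ to be at least a constant times $\log k$. For tensors of smaller order, part 2 shows that the exact factor is $\log d$.
\end{comm}

Since $S(1,d,n,\varepsilon)\le Cdn/\varepsilon^2$ by Lemma \ref{hell}, we also obtain the following.

\begin{col}
The ratio $S(k,d,n,\varepsilon)/\big(k\,S(1,d,n,\varepsilon)\big)$ is unbounded, already for $n=2$. For large $k$, with $\varepsilon=1/k$ and $d\ge2\lceil\log_2k\rceil$, it is at least $c\log\log k$.
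\end{col}

\begin{comm}\label{gap}
The two bounds of Theorem \ref{main} do not match everywhere. They can differ when $d$ and $1/\varepsilon$ both grow and one of $\log k$ and $\log(1/\varepsilon)$ exceeds every power of the other. Their ratio is always at most $C\Log\log(k/\varepsilon)$. We do not determine the exact order in those regimes.
\end{comm}

\section{Low-Degree Expansion of Product Distributions}

A product distribution is a polynomial of degree $d$ in its marginals, and this is the origin of the factor $\log d$ in the VC bound. Near a known product distribution, a much smaller degree is enough.

\begin{defn}
For $\mu,\nu\in\Pc$ and an integer $r\ge0$, the \emph{expansion of $\mu$ of degree $r$ around $\nu$} is
\[
T_r(\mu;\nu)(x)=\sum_{I\subset[d],\,|I|\le r}\ \prod_{i\in I}\big(\mu_i(x_i)-\nu_i(x_i)\big)\prod_{i\notin I}\nu_i(x_i).
\]
\end{defn}

\begin{thm}\label{expand}
For all $\mu,\nu\in\Pc$ and $r\ge0$, we have $\|\mu-T_r(\mu;\nu)\|\le2^{-r}e^{72D(\mu,\nu)}$.
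\end{thm}

\begin{comm}
No absolute continuity of $\mu$ with respect to $\nu$ is assumed. The bound remains useful when $D(\mu,\nu)$ is of order $L=\log(3k/\varepsilon)$, although the two distributions may then be nearly singular. A reference this crude is described by only $dn/L$ sample points, and identifying each of them costs $O(L)$ bits.
\end{comm}

\begin{thm}\label{upper1}
$S(k,d,n,\varepsilon)\le C\,kdn\,\varepsilon^{-2}\Log\min\{d,\log(k/\varepsilon)\}$.
\end{thm}

\begin{comm}
Describing components by subsamples is the compression idea of \cite{ABHLMP}. Truncated expansions are a standard tool for Gaussian mixtures \cite{GV,DWYZ}. Here compression supplies only the centers of the expansions, and the accuracy comes from a VC bound for the truncated model.
\end{comm}

\section{Flat Product Distributions and Their Metric Entropy}

\begin{defn}
Let $\psi:\X\to\R$ and $B\ge2$. A distribution $\mu\in\Pc$ is \emph{$(\psi,B)$-flat} if there is a closed interval $J$ of length $B$ such that
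\[
\mu\{x:\ \log\mu(x)-\psi(x)\in J\}\ge1/B .
\]
\end{defn}

\begin{thm}\label{flat}
For every $\psi:\X\to\R$ and $B\ge2$ there is a set $\mathcal N(\psi,B)\subset\Pc$ of size at most $B^{Cdn}$ such that every $(\psi,B)$-flat product distribution is within $\ell_1$ distance $2/B$ of a member of $\mathcal N(\psi,B)$.
\end{thm}

\begin{comm}
(i) The function $\psi$ is arbitrary. The usual net for all of $\Pc$ has size $(dB)^{Cdn}$, so flatness removes $d$ from the base.

(ii) Flat distributions need not be close to each other. The uniform distribution on any nonempty box $A_1\times\dots\times A_d$ is $(0,2)$-flat.
\end{comm}

\section{Localization of a Mixture by Domination}

\begin{defn}
Let $0<\delta\le1/100$. A strictly positive distribution $Q$ on $\X$ \emph{$\delta$-dominates} a distribution $p$ if
\[
p\{x:\ p(x)>\exp(\delta^{-5})\,Q(x)\}\le\delta^2 .
\]
\end{defn}

This weak relation already confines a latent class model to a short list.

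\begin{thm}\label{list}
For every strictly positive $Q$ and $0<\delta\le1/100$ there is a nonempty list $\Lc(Q,\delta)$ of strictly positive distributions, with
$\log|\Lc(Q,\delta)|\le Ckdn\log(1/\delta)$,
such that every $p\in\M_k$ that is $\delta$-dominated by $Q$ is within distance $44\delta$ of a member of the list.
\end{thm}

Conversely, a list that approximates $p$ yields a dominating distribution from few samples.

\begin{thm}\label{boost}
Let $\Lc$ be a nonempty finite list of strictly positive distributions, and let $G\ge1$. From $N\ge1$ samples of any distribution $p$ one can construct a strictly positive distribution $Q$ such that
\[
\E\,p\{p>e^{3G}Q\}\le2\min_{q\in\Lc}\|p-q\|+\frac{\log|\Lc|}{NG}+e^{-G}.
\]
\end{thm}

\begin{comm}
The proof of Theorem \ref{list} combines Theorem \ref{flat} with random sparsification in the manner of Maurey \cite{Pis}. Theorem \ref{boost} uses multiplicative weights \cite{LW} and an online-to-batch conversion, in the spirit of Yang and Barron \cite{YB}.
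\end{comm}

Alternating the two constructions, starting from the uniform distribution, gives the next theorem.

\begin{thm}\label{iterate}
There is an absolute constant $\delta_*\le1/100$ with the following property. For every $0<\delta\le\delta_*$, from $Ckdn$ samples of $p\in\M_k$ one can construct a distribution $Q$ that $\delta$-dominates $p$ with probability at least $0.98$.
\end{thm}

\begin{col}\label{upper2}
$S(k,d,n,\varepsilon)\le C\,kdn\,\varepsilon^{-2}\Log(1/\varepsilon)$.
\end{col}

\section{Packing Mixtures around the Uniform Distribution}

Write $\chi^2(p\,\|\,U)=\sum_x(p(x)-U(x))^2/U(x)$, with the convention $0/0=0$.

\begin{thm}\label{pack}
There are absolute constants $\tau_0,c_1>0$ with the following property. Let $\tau\ge\tau_0$, let $m\ge\tau^3$ and $a\ge1$ be integers, and put $K=\lceil e^{5\tau}\rceil$. Let $U$ be uniform on $[2a]^m$, and let $0<\eta\le e^{-2\tau}/2$. Then there are at least $\tau^{c_1Kma}$ mixtures of $K+1$ product distributions on $[2a]^m$ that satisfy $\chi^2(p\,\|\,U)\le9\eta^2$ and are at mutual $\ell_1$ distance at least $c_1\eta$.
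\end{thm}

\begin{comm}
The nonuniform components have parameters of squared length about $\tau$. There are enough of them for their sum to have Gaussian-like fluctuations, which keeps the $L^1$ and $L^2$ norms comparable. Yet the high-degree part of the sum identifies a constant fraction of the parameters to relative precision $\tau^{-1/4}$. Each of those parameters contributes entropy of order $\log\tau$.
\end{comm}

\begin{thm}\label{lower}
If $\varepsilon\le\varepsilon_0$ and $k\le n^{\lfloor d/2\rfloor}$, then
\[
S(k,d,n,\varepsilon)\ge c\,kdn\,\varepsilon^{-2}\Log\min\{d,\log k,\log(1/\varepsilon)\}.
\]
\end{thm}

Theorem \ref{main} is the combination of Theorem \ref{upper1}, Corollary \ref{upper2} and Theorem \ref{lower}.

\appendix

\section{Lemmas Used in the Proofs}

We use three published results.

\begin{lem}\label{cited}
\begin{enumerate}
\item {\rm(Warren \cite{War}; see \cite{GJ}.)} If $m\ge v$, then $m$ real polynomials of degree at most $r\ge1$ in $v$ variables take at most $(8erm/v)^v$ sign vectors in $\{-1,0,1\}^m$.
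\item {\rm(See \cite{DL}.)} If a class $\mathcal A$ of sets has VC dimension at most $V\ge1$ and $p_N$ is the empirical distribution of $N$ samples from $p$, then $\E\sup_{A\in\mathcal A}|p_N(A)-p(A)|\le C\sqrt{V/N}$.
\item {\rm(Esseen \cite{Ess}.)} There is an absolute constant $C_0\ge1$ such that, for independent real random variables $\xi_i$ with independent copies $\xi_i'$, and for every interval $J$ of length $\lambda\ge1$,
\[
\Pr\Big\{\sum_i\xi_i\in J\Big\}\le C_0\lambda\Big(\sum_i\E\min\{1,(\xi_i-\xi_i')^2\}\Big)^{-1/2}.
\]
\end{enumerate}
\end{lem}

The next lemma is the minimum distance method of Yatracos \cite{Yat}. Finite lists are covered by taking constant maps and $r=s=1$.

\begin{lem}\label{select}
Let $\mathcal C\subset\R^{\X}$ be a union of $M$ images of polynomial maps $\R^s\to\R^{\X}$ of degree at most $r$. From $C(\log M+s\Log r)/\varepsilon^2$ samples of any $p$ one can select $\hat f\in\mathcal C$ such that, with probability at least $0.99$,
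\[
\|\hat f-p\|\le5\inf_{f\in\mathcal C}\|f-p\|+\varepsilon .
\]
\end{lem}

\begin{proof}
Let $\mathcal A$ consist of the sets $\{f>g\}$ with $f,g\in\mathcal C$. If $\mathcal A$ shatters $m\ge2s$ points, then $2^m\le M^2(4erm/s)^{2s}$. So its VC dimension is at most $C(\log M+s\Log r)$. Consequently $\sup_{A\in\mathcal A}|p_N(A)-p(A)|\le\varepsilon/8$ with probability at least $0.99$.

Choose $\hat f$ to minimize $\sup_{A\in\mathcal A}|f(A)-p_N(A)|$ up to $\varepsilon/4$, where $f(A)=\sum_{x\in A}f(x)$. On the event above, every $f\in\mathcal C$ satisfies
\[
\|\hat f-f\|\le2\sup_{A\in\mathcal A}|\hat f(A)-f(A)|\le4\big(\|f-p\|+\varepsilon/8\big)+\varepsilon/2 .
\]
The triangle inequality finishes the proof.
\end{proof}

\begin{lem}\label{hell}
For $\mu,\nu\in\Pc$ we have $\|\mu-\nu\|\le2\sqrt{D(\mu,\nu)}$. If $\hat\mu$ is the product of the empirical marginals of $m$ samples from $\mu$, then $\E D(\mu,\hat\mu)\le dn/m$.
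\end{lem}

\begin{proof}
By Cauchy--Schwarz, $\|\mu-\nu\|^2\le4\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$, and the last sum is subadditive over products. For the second claim, if $\mu_i(a)>0$ then
$\E(\sqrt{\hat\mu_i(a)}-\sqrt{\mu_i(a)})^2\le\E(\hat\mu_i(a)-\mu_i(a))^2/\mu_i(a)\le1/m$.
The other terms vanish.
\end{proof}

\begin{lem}\label{fano}
Suppose $\M_k$ contains $M\ge2$ distributions at mutual distance greater than $2\varepsilon$, each satisfying $\chi^2(p\,\|\,p_0)\le\beta$ for a common distribution $p_0$. Then $S(k,d,n,\varepsilon)\ge c(\log M)/\beta$.
\end{lem}

\begin{proof}
A successful estimator identifies each of the distributions with probability at least $2/3$. The relative entropy of $p^{\otimes N}$ with respect to $p_0^{\otimes N}$ is at most $N\beta$. If $M\ge8$, Fano's inequality gives $N\beta\ge\frac23\log M-\log2\ge\frac13\log M$. If $M<8$, apply Pinsker's inequality to two of the distributions to get $1/3\le2\sqrt{N\beta/2}$.
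\end{proof}

\section{Proofs of the Results in the Main Text}

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Theorem \ref{expand}]
Let $z$ be complex with $|z|=2$. For numbers $x,y\ge0$ with $x+y>0$, put $\Delta=x-y$ and $u=y+z\Delta$. If $|\Delta|\le y/4$, then $\operatorname{Re}u\ge y/2$, and
\[
|u|-\operatorname{Re}u=\frac{(\operatorname{Im}u)^2}{|u|+\operatorname{Re}u}\le\frac{4\Delta^2}{y}\le\frac{9\Delta^2}{x+y}.
\]
If $|\Delta|>y/4$, then $x+y<9|\Delta|$, and $|u|-\operatorname{Re}u\le4|\Delta|\le36\Delta^2/(x+y)$. Since $\Delta^2\le2(x+y)(\sqrt x-\sqrt y)^2$, both cases give
\[
|u|\le\operatorname{Re}u+72(\sqrt x-\sqrt y)^2 .
\]
This also holds for $x=y=0$.

Apply it with $x=\mu_i(a)$ and $y=\nu_i(a)$, and sum over $a$. The real parts sum to $1$. Multiplying over $i$ gives
\[
\Big\|\bigotimes_{i=1}^d\big(\nu_i+z(\mu_i-\nu_i)\big)\Big\|\le e^{72D(\mu,\nu)}.
\]
The tensor on the left is a polynomial in $z$ that equals $\mu$ at $z=1$. By Cauchy's estimate, its coefficient of $z^l$ has norm at most $2^{-l}e^{72D(\mu,\nu)}$. Sum over $l>r$.
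\end{proof}

\begin{proof}[Proof of Theorem \ref{upper1}]
The model lies in the image of a polynomial map of degree $d+1$ in $k(dn+1)$ variables. Lemma \ref{select} therefore gives the bound with factor $\Log d$. Put $L=\log(3k/\varepsilon)\ge1$. It remains to obtain error $11\varepsilon$ with the factor $\Log L$ when $L\le d$; rescaling $\varepsilon$ then proves the theorem.

Write $p=\sum_jw_j\mu^j$ with $\mu^j\in\Pc$. Put
\[
m=\lceil dn/L\rceil\le2dn/L,\qquad b=\lceil\log_2(100k)\rceil\le CL,
\]
and draw $N_1=\lceil8mbk/\varepsilon\rceil\le Ckdn/\varepsilon$ samples. For each set of $m$ sample indices, form the product of the empirical marginals. The resulting list $\mathcal R$ satisfies
\[
\log|\mathcal R|\le m\log(eN_1/m)\le CmL\le Cdn .
\]

For the analysis, attach a hidden class label to each sample. A class with $w_j\ge\varepsilon/k$ receives at least $8mb$ samples in expectation. By the Chernoff bound, it receives fewer than $mb$ with probability at most $e^{-mb}\le2^{-b}$. Given the labels, split its first $mb$ samples into $b$ batches of size $m$. By Lemma \ref{hell} and Markov's inequality, each batch independently has probability at least $1/2$ of giving a product $\nu$ with $D(\mu^j,\nu)\le2L$. Hence, with probability at least $1-2k2^{-b}\ge0.98$, every class with $w_j\ge\varepsilon/k$ has such a reference $\nu^j\in\mathcal R$.

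Let $r=\lceil210L\rceil$. Theorem \ref{expand} gives $\|\mu^j-T_r(\mu^j;\nu^j)\|\le e^{-L}\le\varepsilon$ for these classes. The other classes have total weight at most $\varepsilon$.

Let $\mathcal C$ consist of all functions $\sum_{j=1}^kv_jT_r(\lambda^j;\nu^j)$, where $\nu^j\in\mathcal R$ and the weights $v_j$ and the entries $\lambda^j_i(a)$ are arbitrary real numbers. On the event above, $\mathcal C$ contains a function within $2\varepsilon$ of $p$. It is a union of at most $|\mathcal R|^k$ polynomial images of degree $r+1$ in $k(dn+1)$ variables. By Lemma \ref{select}, a further $Ckdn\,\varepsilon^{-2}\Log L$ samples give error at most $11\varepsilon$, with total failure probability at most $0.03$.
\end{proof}

\subsection{Proof for Section 4}

\begin{proof}[Proof of Theorem \ref{flat}]
Put $M=\lceil32B\rceil$ and $K=50C_0B^3$. An \emph{array} is an element $y\in[n]^{d\times M}$. For $t\in[M]^d$, write $y_t=(y_{1t_1},\dots,y_{dt_d})\in\X$.

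\emph{Step 1: a short list for each array.} Call $\theta\in\R^{d\times M}$ \emph{admissible for $y$} if some interval of length $B$ contains $\sum_i\theta_{it_i}-\psi(y_t)$ for at least a fraction $1/(2B)$ of all $t\in[M]^d$. Fix such a set of indices $t$ and call it the witness set of $\theta$. For $\Delta\in\R^{d\times M}$ define
\[
\rho(\Delta)^2=\sum_{i=1}^d\frac1{M^2}\sum_{s,s'=1}^M\min\{1,(\Delta_{is}-\Delta_{is'})^2\}.
\]

Let $\theta,\theta'$ be admissible with $\rho(\theta-\theta')>K$. On the intersection of their witness sets, $\sum_i(\theta-\theta')_{it_i}$ lies in an interval of length $2B$. For uniform $t$ the summands are independent. By Lemma \ref{cited}(3), the intersection has measure at most $2C_0B/K=1/(25B^2)$.

If $\lceil4B\rceil\le5B$ admissible vectors were pairwise separated in this way, the union of their witness sets would have measure at least
\[
\frac{4B}{2B}-\frac{(5B)^2}{2}\cdot\frac1{25B^2}>1 .
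\]
So a maximal separated family $V(y)$ has at most $5B$ members. By maximality, each admissible $\theta$ has some $v\in V(y)$ with $\rho(\theta-v)\le K$.

Admissibility and $\rho$ are invariant under permutations within rows. We may therefore choose $V(y)$ first for arrays with sorted rows, and transport it to every other array by a sorting permutation. Then the set
\[
W_i(y)=\{v_{is}-v_{is'}:\ v\in V(y),\ s,s'\in[M]\}
\]
depends only on $i$ and the multisets of entries in the rows of $y$. It has at most $5BM^2$ elements.

\emph{Step 2: reading off the marginals.} Let $\mu$ be flat, and let $A$ be the event in the definition of flatness, so that $\mu(A)\ge1/B$. Let $Y$ be an array with independent entries $Y_{is}\sim\mu_i$. Let $Z$ be the fraction of $t$ with $Y_t\in A$.

Simultaneous cyclic shifts of the entries of $t$ partition $[M]^d$ into orbits of size $M$. On each orbit, the points $Y_t$ are independent with law $\mu$. Thus $Z$ is an average of variables of mean $\mu(A)$ and variance at most $\mu(A)/M$, and so $\operatorname{Var}Z\le\mu(A)/M$. Chebyshev's inequality gives
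\[
\Pr\{Z<3/(4B)\}\le16B/M\le1/2 .
\]

For an array $y$ whose entries lie in the supports of the respective marginals, put $\theta(y)_{is}=\log\mu_i(y_{is})$. If $\theta(y)$ is admissible for $y$, choose $v\in V(y)$ with $\rho(\theta(y)-v)\le K$ and put $\Delta(y)=\theta(y)-v$. Otherwise put $\Delta(y)=0$.

Let $(s,s')$ be a uniform ordered pair of distinct indices, independent of $Y$. Let $Y^{i,a}$ be $Y$ with entry $(i,s)$ replaced by $a$. Define
\[
e_i=\sum_{a:\,\mu_i(a)>0}\mu_i(a)\min\big\{1,\big(\Delta(Y^{i,a})_{is}-\Delta(Y^{i,a})_{is'}\big)^2\big\}.
\]
If $a\sim\mu_i$ is independent, then $(Y^{i,a},s,s')$ has the same law as $(Y,s,s')$. Therefore
\[
\E\sum_ie_i=\frac M{M-1}\,\E\rho(\Delta(Y))^2\le2K^2 .
\]
We can thus fix an outcome $(y,s,s')$ with $Z\ge3/(4B)$ and $\sum_ie_i\le4K^2$.

Replacing one entry changes $Z$ by at most $1/M\le1/(4B)$. Since $\sum_i\theta(y)_{it_i}=\log\mu(y_t)$, it follows that $\theta(y^{i,a})$ is admissible for $y^{i,a}$ whenever $\mu_i(a)>0$. Put $b_i=\log\mu_i(y_{is'})$. Then there are numbers $u_{ia}\in W_i(y^{i,a})$ such that
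\[
e_i=\sum_{a:\,\mu_i(a)>0}\mu_i(a)\min\{1,(\log\mu_i(a)-b_i-u_{ia})^2\}.
\]

\emph{Step 3: counting.} Let $A_i$ be the set of $a$ in the support of $\mu_i$ with $|\log\mu_i(a)-b_i-u_{ia}|<1$. Put $\beta_i(a)=e^{b_i+u_{ia}}$ on $A_i$ and $\beta_i(a)=0$ elsewhere. Since $|e^{u/2}-1|\le|u|$ for $|u|\le1$,
\[
\sum_a\big(\sqrt{\mu_i(a)}-\sqrt{\beta_i(a)}\big)^2\le e_i .
\]
Let $\nu_i$ be $\beta_i$ normalized to have mass $1$. If $A_i$ is empty, then $e_i=1$ and we take $\nu_i$ uniform. Normalizing a vector at most doubles its distance to a given unit vector. Hence $D(\mu,\nu)\le4\sum_ie_i\le16K^2$.

The normalization removes $b_i$. So $\nu$ is determined by the row multisets of $y$, the $d$ replaced entries $y_{is}$, and, for each pair $(i,a)$, either an element of $W_i(y^{i,a})$ or the statement $a\notin A_i$. The number of possible $\nu$ is at most
\[
(M+1)^{dn}\,n^d\,(5BM^2+1)^{dn}\le B^{Cdn}.
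\]
For each such $\nu$, take a maximal $(1/B)$-separated subset of $\{\mu\in\Pc:\sqrt{D(\mu,\nu)}\le4K\}$ in the metric $\sqrt D$. By a volume comparison in $\R^{dn}$, it has at most $(1+8KB)^{dn}\le B^{Cdn}$ members. Let $\mathcal N(\psi,B)$ be the union of these sets, and apply Lemma \ref{hell}.
\end{proof}

\subsection{Proofs for Section 5}

\begin{proof}[Proof of Theorem \ref{list}]
Let $p=\sum_jw_j\mu^j$ be $\delta$-dominated by $Q$, and omit classes of weight zero. Put $H=\delta^{-5}$ and $r_j=w_j\mu^j/Q$. Since $r_j>e^H$ implies $p>e^HQ$,
\[
\sum_jw_j\,\mu^j\{r_j>e^H\}\le\delta^2 .
\]
Discard the classes with $\mu^j\{r_j>e^H\}>\delta/2$. Their total weight is at most $2\delta$.

For a remaining class, let $u_j>0$ be the largest number with $\mu^j\{r_j\ge u_j\}\ge\delta$. Then
\[
\mu^j\{r_j>u_j\}<\delta,\qquad\mu^j\{u_j\le r_j\le e^H\}\ge\delta/2 .
\]
Let $s_j$ be the least integer $s\ge0$ with $u_j\ge\delta^22^{-s}$. On the second event, $\log\mu^j-\log Q$ lies in an interval of length $H+2\log(1/\delta)+s_j$. Hence $\mu^j$ is $(\log Q,B_j)$-flat, where $B_j=2(s_j+1)H$.

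Independently for each remaining class, let $\xi_j=2^{s_j}$ with probability $2^{-s_j}$ and $\xi_j=0$ otherwise. Put $q=\sum_j\xi_jw_j\mu^j$. Only classes with $s_j\ge1$ are random, and for them $2^{s_j}u_j<2\delta^2$.

For these classes write $w_j\mu^j=g_j+g_j'$, where $g_j$ is the restriction to $\{r_j\le u_j\}$. Since $\E|\xi_j-1|\le2$, we have $\E\|\sum_j(\xi_j-1)g_j'\|\le2\delta$. Also, for each $x$,
\[
\operatorname{Var}\sum_j\xi_jg_j(x)\le\sum_j2^{s_j}u_jQ(x)g_j(x)\le2\delta^2Q(x)p(x).
\]
By Cauchy--Schwarz, $\E\|\sum_j(\xi_j-1)g_j\|\le\sqrt2\,\delta$. Including the discarded classes, we obtain
\[
\E\|q-p\|\le6\delta,\qquad\E\sum_{j:\,\xi_j\ne0}s_j=\sum_js_j2^{-s_j}\le k/2 .
\]
By Markov's inequality, some outcome has $\|q-p\|\le18\delta$ and $\sum_{j:\xi_j\ne0}s_j\le2k$. In particular $q$ has mass at most $2$.

Replace each surviving $\mu^j$ by a member of $\mathcal N(\log Q,B_j)$ at distance at most $2/B_j\le\delta$. Round each weight $\xi_jw_j$ down to a multiple of $\delta/k$. The resulting function is within $21\delta$ of $p$.

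We count the functions that can arise as $p$ varies. Set $s_j=0$ for the classes that do not survive. There are at most $2^{3k}$ choices for $(s_j)$ and at most $(C/\delta)^k$ choices for the weights. Given these, the logarithm of the number of choices of net points is at most
\[
Cdn\sum_{j=1}^k\log\big(2(s_j+1)H\big)\le Ckdn\log(1/\delta).
\]
Finally, replace each function by a nearest distribution, which at most doubles the error. Mix the result with the uniform distribution in proportion $\delta$, which adds at most $2\delta$. Adding the uniform distribution itself ensures that the list is nonempty.
\end{proof}

\begin{proof}[Proof of Theorem \ref{boost}]
Give each member of $\Lc$ initial weight $1$. Before sample $X_t$ is seen, let $Q_t$ be the weighted average of the list. After seeing it, multiply by $e^G$ the weight of every $q$ with $q(X_t)>e^{2G}Q_t(X_t)$.

By Markov's inequality, these members hold at most a fraction $e^{-2G}$ of the weight. So the total weight grows by a factor of at most $1+e^{-G}$ in each round. If a fixed $q$ is updated $b$ times, then $e^{Gb}\le|\Lc|\exp(Ne^{-G})$.

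Output $Q=Q_T$, with $T$ uniform on $[N]$. Since $X_t$ is independent of $Q_t$,
\[
\E\,p\{q>e^{2G}Q\}=\frac{\E b}N\le\frac{\log|\Lc|}{NG}+e^{-G}.
\]
Moreover $p\{p>2q\}\le2\|p-q\|$. Outside these two events, $p\le2e^{2G}Q\le e^{3G}Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iterate}]
Put $\delta_0=\delta$ and $\delta_{s+1}=\delta_s^4$. Let $s_*$ be the least index with $\delta_{s_*}^{-5}\ge d\log n$; clearly $s_*\le dn$. The uniform distribution $Q_{s_*}$ satisfies $p\le n^dQ_{s_*}$, so it $\delta_{s_*}$-dominates $p$.

For $s=s_*-1,\dots,0$, construct $Q_s$ by applying Theorem \ref{boost} to $\Lc(Q_{s+1},\delta_{s+1})$. Use $G=\delta_s^{-5}/3$ and $N_s=\lceil\delta_skdn\rceil$ fresh samples. Suppose that $Q_{s+1}$ does $\delta_{s+1}$-dominate $p$. Then, conditionally on the earlier stages, Theorem \ref{list} gives
\[
\E\,p\{p>\exp(\delta_s^{-5})Q_s\}\le88\delta_s^4+C\delta_s^4\log(1/\delta_s)+\exp(-\delta_s^{-5}/3)\le\delta_s^3,
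\]
provided $\delta_*$ is small enough. By Markov's inequality, $Q_s$ fails to $\delta_s$-dominate $p$ with conditional probability at most $\delta_s$.

The total failure probability is at most $\sum_s\delta_s\le2\delta\le0.02$. The total sample size is at most $2\delta kdn+s_*\le Ckdn$. Output $Q_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{upper2}]
Take $\delta=\min\{\delta_*,\varepsilon/440\}$ and construct $Q$ by Theorem \ref{iterate}. Apply Lemma \ref{select} to $\Lc(Q,\delta)$, with accuracy $\varepsilon/2$ and fresh samples. With probability at least $0.97$, the error is at most $220\delta+\varepsilon/2\le\varepsilon$. The bound on $|\Lc(Q,\delta)|$ gives the stated sample size.
\end{proof}

\subsection{Proofs for Section 6}

Identify $[2a]$ with $[a]\times\{-1,1\}$, and write the coordinates of a point as $x_i=(z_i,s_i)$. The norms $\|\cdot\|_r$ and the inner product $\langle\cdot,\cdot\rangle$ below refer to $L^r(U)$. For $\theta\in[-1,1]^{m\times a}$, the function
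\[
f_\theta(x)=\prod_{i=1}^m(1+\theta_{iz_i}s_i)
\]
is the density of a product distribution with respect to $U$. Put
\[
c_i(\theta,\theta')=\frac1a\sum_{z=1}^a\theta_{iz}\theta'_{iz},\qquad\theta\cdot\theta'=\sum_{i=1}^mc_i(\theta,\theta').
\]
Let $f_\theta^{(l)}$ be the part of $f_\theta$ of degree $l$ in the signs $s_i$. Parts of different degrees are orthogonal, and
\begin{equation}\label{gen}
\sum_l\zeta^l\langle f_\theta^{(l)},f_{\theta'}^{(l)}\rangle=\prod_{i=1}^m\big(1+\zeta c_i(\theta,\theta')\big).
\end{equation}
We also use the following consequence of H\"older's inequality:
\begin{equation}\label{holder}
\|g\|_1\ge\|g\|_2^3/\|g\|_4^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{pack}]
Throughout, $\tau$ is larger than a suitable absolute constant. Put
\[
b^2=3\tau/m,\qquad v=ma,\qquad\sigma^2=Ke^\tau,\qquad R=e^{14},
\]
so that $b\le1$ and $mb^4\le9/\tau$. Let
\[
\Theta=\{\theta\in[-b,b]^{m\times a}:\ |\theta\cdot\theta-\tau|\le1\}.
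\]
For $\theta$ uniform on the cube, $\theta\cdot\theta$ has mean $\tau$ and variance at most $mb^4$. So the uniform distribution $\lambda$ on $\Theta$ has density at most $2$ with respect to the uniform distribution on the cube.

\emph{Step 1: the high-degree kernel.} For $\theta,\theta'\in\Theta$ put
$\kappa(\theta,\theta')=\sum_{l\ge\tau/2}\langle f_\theta^{(l)},f_{\theta'}^{(l)}\rangle$.
For complex $w$ we have $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. Hence, for $|\zeta|=r\in[1,R]$, the product in \eqref{gen} has modulus at most $\exp(r|\theta\cdot\theta'|+1)$. By Cauchy's estimate, its coefficient of $\zeta^l$ has modulus at most $r^{-l}\exp(r|\theta\cdot\theta'|+1)$. Taking $r=R$ and $r=1+1/\tau$ gives the first two bounds below:
\begin{align}
|\kappa(\theta,\theta')|&\le6e^{-6\tau}&&\text{if }|\theta\cdot\theta'|\le\tau/R,\label{k1}\\
|\kappa(\theta,\theta')|&\le e^2(\tau+1)e^{\tau-\sqrt\tau}&&\text{if }|\theta\cdot\theta'|\le\tau-\sqrt\tau,\label{k2}\\
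|\kappa(\theta,\theta')|&\le e^{\tau+1}&&\text{always.}\label{k3}
\end{align}
The third follows from Cauchy--Schwarz and $\|f_\theta\|_2^2\le e^{\theta\cdot\theta}$.

When $\theta'=\theta$, all coefficients in \eqref{gen} are nonnegative. Evaluating at $\zeta=1$ and at $\zeta=1/2$ gives
\begin{equation}\label{k4}
\kappa(\theta,\theta)\ge e^{\tau-2}-2^{\tau/2}e^{(\tau+1)/2}\ge e^\tau/9 .
\end{equation}

\emph{Step 2: regular configurations.} To a configuration $(\theta^1,\dots,\theta^K)\in\Theta^K$ associate the function $F=\sum_j(f_{\theta^j}-1)$. Put $\gamma=1/(4R^2)$. Call the configuration \emph{regular} if
\[
|\theta^j\cdot\theta^l|\le\gamma\tau\quad(j\ne l),\qquad\|F\|_4\le3\sigma .
\]

Draw the $\theta^j$ independently from $\lambda$. By Hoeffding's inequality under the uniform measure on the cube, the first condition fails with probability at most $4K^2\exp(-\gamma^2m/18)\le1/4$.

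The measure $\lambda$ is invariant under sign changes of coordinates, so $\E_\lambda f_\theta(x)=1$ for every $x$. Comparison with the cube gives
\[
\E_\lambda f_\theta(x)^2\le2(1+b^2/3)^m\le2e^\tau,\qquad
\E_\lambda f_\theta(x)^4\le2(1+2b^2+b^4/5)^m\le3e^{6\tau}.
\]
Since $K\ge e^{5\tau}$,
\[
\E\|F\|_4^4\le3(2Ke^\tau)^2+K(3e^{6\tau}+1)\le13\sigma^4 .
\]
So the second condition fails with probability at most $13/81$. A random configuration is therefore regular with probability at least $1/2$.

\emph{Step 3: separation.} Fix a regular configuration, and let $T=\sum_j\sum_{l\ge\tau/2}f_{\theta^j}^{(l)}$. By \eqref{k1} and \eqref{k4},
\[
\langle T,F\rangle=\|T\|_2^2\ge K\big(e^\tau/9-6Ke^{-6\tau}\big)\ge\sigma^2/10 .
\]

Let $\theta'\in\Theta$, and suppose that exactly $h$ indices satisfy $|\theta^j\cdot\theta'|>\tau/R$. Apply Cauchy--Schwarz to $\theta'$ and the sum of these $\theta^j$, signed so that the inner products are positive. This gives
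\[
h^2\tau^2/R^2\le2\tau(2h\tau+h^2\gamma\tau),
\]
and hence $h\le8R^2$.

Call $\theta'$ \emph{near} the configuration if $|\theta^j\cdot\theta'|>\tau-\sqrt\tau$ for some $j$. Since $\langle T,f_{\theta'}\rangle=\sum_j\kappa(\theta^j,\theta')$, the bounds \eqref{k1}--\eqref{k3} and $h\le8R^2$ give
\[
\langle T,f_{\theta'}\rangle\le25R^2e^\tau\ \text{ always},\qquad
\langle T,f_{\theta'}\rangle\le e^\tau/40\ \text{ if $\theta'$ is not near}.
\]

Put $\alpha=1/(1000R^2)$. Let $F'$ belong to another regular configuration with at most $\alpha K$ entries near the first. As $\langle T,1\rangle=0$, we obtain $\langle T,F'\rangle\le\sigma^2/20\le\|T\|_2^2/2$. Thus
\[
\|F-F'\|_2\ge\|T\|_2/2\ge\sigma/7 .
\]
Since $\|F-F'\|_4\le6\sigma$, inequality \eqref{holder} gives
\begin{equation}\label{sep}
\|F-F'\|_1\ge c\sigma .
\end{equation}

\emph{Step 4: counting.} If $\theta'$ is near a given configuration, then its squared Euclidean distance in $\R^v$ from one of the $2K$ points $\pm\theta^j$ is at most
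\[
a(2+2\sqrt\tau)\le3a\sqrt\tau=vb^2/\sqrt\tau .
\]
A ball of radius $u\sqrt v$ in $\R^v$ has volume at most $(\sqrt{2\pi e}\,u)^v$. Since $v\ge\tau^3$, it follows that
\[
\lambda\{\theta'\text{ is near}\}\le4K(3\tau^{-1/4})^v\le\tau^{-v/5}.
\]
A random configuration therefore has more than $\alpha K$ near entries with probability at most $2^K\tau^{-\alpha Kv/5}\le\tau^{-\alpha Kv/6}$.

Choose regular configurations one at a time, each with at most $\alpha K$ entries near any single earlier one. By Step 2, this can be continued until at least $\frac12\tau^{\alpha Kv/6}\ge\tau^{\alpha Kv/7}$ have been chosen. Their functions satisfy \eqref{sep} pairwise.

To each function $F$ associate the density
\[
1+\frac\eta\sigma F=\Big(1-\frac{\eta K}\sigma\Big)+\frac\eta\sigma\sum_{j=1}^Kf_{\theta^j}.
\]
Since $\eta\le e^{-2\tau}/2\le\sigma/K$, this is a mixture of $K+1$ product densities. Its $\chi^2$ divergence from $U$ is $\eta^2\|F\|_2^2/\sigma^2\le9\eta^2$. By \eqref{sep}, the mixtures are at mutual distance at least $c\eta$.
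\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $m=\lceil d/2\rceil$, $a=\lfloor n/2\rfloor$ and $v=ma\ge dn/6$. We use the first $\lfloor d/2\rfloor$ coordinates as an address. For $G\le k$, fix $G$ distinct addresses. We consider distributions that choose one of them uniformly and then draw the other $m$ coordinates from a law on $[2a]^m$ attached to that address.

A point mass is a product distribution. So if each attached law has $k'$ components, the whole distribution has at most $Gk'$. Let $p_0$ be the distribution that attaches $U$ to every address. Both $\ell_1$ distances and $\chi^2$ divergences from $p_0$ are averages over the addresses. Set
\[
\tau=\tfrac16\min\{m^{1/3},\ \log k,\ \log(1/\varepsilon)\}.
\]
Then $\min\{d,\log k,\log(1/\varepsilon)\}\le\max\{6\tau,2(6\tau)^3\}$. We may enlarge the constant $\tau_0$ of Theorem \ref{pack} while keeping $c_1$ fixed.

\emph{Case 1: $\tau\ge\tau_0$.} Let $K=\lceil e^{5\tau}\rceil$ and $\eta=5\varepsilon/c_1$. Since $k\ge e^{6\tau}$ and $\varepsilon\le e^{-6\tau}$, we have $K+1\le k$ and $\eta\le e^{-2\tau}/2$. Theorem \ref{pack} supplies $A\ge\tau^{c_1Kv}\ge16$ laws. Take $G=\lfloor k/(K+1)\rfloor$, so that $GK\ge k/4$.

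At most $2^GA^{G/2}$ words of $[A]^G$ are within Hamming distance $G/2$ of a given word. A greedy choice therefore gives at least $A^{G/4}$ words at mutual distance at least $G/2$. Use each word to attach laws to the addresses. The resulting distributions belong to $\M_k$, have divergence at most $9\eta^2$ from $p_0$, and are at mutual distance at least $c_1\eta/2>2\varepsilon$. Lemma \ref{fano} gives
\[
S\ge c\,GKv\,\eta^{-2}\log\tau\ge c\,kdn\,\varepsilon^{-2}\log\tau,
\]
which is the required bound.

\emph{Case 2: $\tau<\tau_0$.} The logarithmic factor is now bounded, so it suffices to show $S\ge c\,kdn/\varepsilon^2$. Take $G=k$ and $\eta=600\varepsilon$, and choose $\varepsilon_0$ so that $\eta\le1/80$. Attach to each address one density $f_\theta$ with $\theta\in\{\pm\eta/\sqrt m\}^{m\times a}$. By \eqref{gen},
\[
\|f_\theta-1\|_2^2\le2\eta^2,\qquad\|f_\theta-1-f_\theta^{(1)}\|_2\le\eta^2 .
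\]

Suppose $\theta$ and $\theta'$ differ in at least $v/8$ entries, and put $g=f_\theta^{(1)}-f_{\theta'}^{(1)}$. Then $\|g\|_2^2\ge\eta^2/2$. Given the $z_i$, the function $g$ is a Rademacher sum of variance at most $4\eta^2$, so $\|g\|_4^4\le48\eta^4$. By \eqref{holder}, $\|g\|_1\ge\eta/20$. Hence
\[
\|f_\theta-f_{\theta'}\|_1\ge\eta/20-2\eta^2\ge\eta/40 .
\]

By the Gilbert--Varshamov bound, there are at least $\max\{2,e^{kv/8}\}$ sign vectors of length $kv$ that differ pairwise in at least a quarter of their entries. Any two of them differ in at least $v/8$ entries at no fewer than $k/7$ addresses. The corresponding distributions are at mutual distance at least $\eta/280>2\varepsilon$. Lemma \ref{fano} gives $S\ge c\,kv/\eta^2\ge c\,kdn/\varepsilon^2$.
\end{proof}

\end{document}
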